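\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bp}{\boldsymbol\pi}
\newcommand{\bP}{\boldsymbol\Pi}
\newcommand{\oP}{\overline{\boldsymbol\Pi}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Solvability and Small-Temperature Asymptotics of the Entropy-Regularized Regime-Switching\\ Consumption-Investment Problem}
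\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the entropy-regularized consumption-investment problem in a regime-switching market at constant temperature, for general utility functions with power growth bounds. Hu, Li, Li, and Zeng derived a Gaussian--Gibbs policy for this problem. Its optimality was conditional on the solvability of the Hamilton--Jacobi--Bellman (HJB) system and on the admissibility of the policy, which they checked for logarithmic utility. We prove that, at every temperature, the value function is the unique classical solution of the HJB system in an explicit growth class. The Gaussian--Gibbs policy is the unique optimizer in an enlarged policy class that has the same value. The enlargement is necessary: under power terminal utility the original class contains no optimal policy. We also extend the convergence rate $\mathcal O(\lambda|\ln\lambda|)$, as the temperature $\lambda$ vanishes, to all these utilities. When the market price of risk does not vanish and the relative risk aversion for consumption lies between two positive constants, we expand the value function up to an error $o(\lambda)$. In that case exploration costs $\frac{N+1}{2}(T-t)\lambda+o(\lambda)$ in expected utility, where $N$ is the number of risky assets.
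\end{abstract}

\noindent\textbf{Key words.} Stochastic control, Entropy regularization, Consumption-investment, Regime-switching, General utility, Classical solution

\smallskip
\noindent\textbf{MSC codes.} 93E20, 91G10, 35K55

\section{Introduction}
Merton's consumption-investment problem \cite{Merton} is the standard model of an investor who trades and consumes in continuous time. Letting the market coefficients follow a finite Markov chain accounts for changes between favorable and unfavorable periods; see \cite{SC}. When the coefficients are unknown, the investor may try to learn a strategy by randomizing her actions. The exploratory formulation of \cite{WZZ,WZ} describes this randomization and rewards it by its Shannon entropy, weighted by a temperature $\lambda$. Learning methods such as $q$-learning \cite{JZ} then aim at the Gibbs policy of a smooth solution of an exploratory Hamilton--Jacobi--Bellman (HJB) equation.

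For utility maximization, the smooth solutions we know of all come from separating out the wealth variable. This works for logarithmic utility \cite{JSW}. It fails for power utility at constant temperature, as observed in \cite{CG,DDJZ}. Chen and Gu \cite{CG} also show that, without consumption, the value is then infinite if the relative risk aversion is below one. They restore homogeneity by making the temperature depend on wealth. Li, Yu, Yuan, and Zeng \cite{LYYZ} do the same in a model with consumption and prove convergence at the rate $\mathcal O(\lambda|\ln\lambda|)$. The general regularity results of \cite{TZZ,DWYZ} require bounded, uniformly elliptic coefficients. They do not apply when portfolio weights range over $\mathbb R^N$.

The closest work is that of Hu, Li, Li, and Zeng \cite{HLLZ}, who consider regime switching, general utilities, and a constant temperature. Their main theorem says that \emph{if} the HJB system has a solution, then the maximizing policy is Gaussian in the portfolio and of Gibbs type in consumption. Their verification theorem further assumes that this policy is admissible and that certain local martingales are martingales or supermartingales. Solvability and convergence as $\lambda\to0^+$ are obtained for logarithmic utility only. The sequel \cite{HLLZ2} also assumes a solution in its general theorem.

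This paper studies the model of \cite{HLLZ} without any hypothesis on the unknown solution. We add two conditions on the data: power growth bounds on the utilities, and some regularity of the market coefficients in time. There are three contributions.

First, we prove that the value function is a classical solution of the HJB system for every $\lambda>0$, and that it is the only one in an explicit growth class (Theorem~\ref{thm:main}). The utilities need only be $C^1$. The main step is an interior estimate that keeps the second derivative in wealth away from both zero and infinity.

Second, we prove that the Gaussian--Gibbs policy is the unique optimal policy in a class that allows the moments of the actions to be unbounded. This class has the same value as the admissible class of \cite{HLLZ}. For power terminal utility the latter contains no optimal policy (Corollary~\ref{cor:power}), so the hypotheses of the verification theorem of \cite{HLLZ} cannot be met in that case.

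Third, we prove the rate $\mathcal O(\lambda|\ln\lambda|)$ for general utilities (Proposition~\ref{prop:rate}). Under a nondegeneracy assumption, we show that
\[
V^\lambda=V^{cl}+\tfrac{N+1}{2}(T-t)\,\lambda\ln(2\pi\lambda)+\lambda G+o(\lambda),
\]
where $V^{cl}$ is the classical value and $G$ is an explicit expectation along the classical wealth process (Theorem~\ref{thm:exp}). We also obtain convergence of the feedback policies and the first-order cost of exploration.

Section~\ref{sec:model} formulates the problem and solves it at a fixed temperature. Section~\ref{sec:small} treats the limit $\lambda\to0^+$, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\textbf{Notation:} Vectors are columns, $|\cdot|$ is the Euclidean norm, and $I_N$ is the identity matrix. For a density $\bp$, we write $\langle f,\bp\rangle$ for the integral of $f$, $\cH(\bp)=-\langle\ln\bp,\bp\rangle$ for the entropy, and $\KL$ for relative entropy. The symbol $\mathcal N(\cdot\mid\mu,\Sigma)$ is the Gaussian density. A bound on $a^{\pm1}$ is a bound on both $a$ and $1/a$. Constants $C$ may change from line to line. Expectations refer to the initial state $X_t=x$, $\alpha_t=i$.

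\section{Model formulation}\label{sec:model}
We recall the classical and exploratory problems from \cite{HLLZ}, introduce the enlarged policy class, and then solve the exploratory problem.

\subsection{Classical consumption-investment problem}
Let $\alpha$ be a Markov chain on $\cM=\{1,\dots,D\}$ with generator $Q=(q_{ij})$, and write $Qv(t,x,i)=\sum_jq_{ij}v(t,x,j)$. Let $W$ be an independent $N$-dimensional Brownian motion. In regime $i$ the interest rate is $r(t,i)$, the volatility matrix is $\sigma(t,i)$, and the market price of risk is $\theta(t,i)$. Portfolio weights $u$ and a consumption rate $c\ge0$ generate the wealth
\[
dX_s=\big[X_s(r+u_s^\top\sigma\theta)-c_s\big]ds+X_su_s^\top\sigma\,dW_s,
\]
with coefficients evaluated at $(s,\alpha_s)$. The classical value is
\[
V^{cl}(t,x,i)=\sup_{u,c}\E\Big[\int_t^TU_1(s,c_s)\,ds+U_2(X_T)\Big].
\]
The supremum is over strategies that are progressively measurable for the filtration of $(W,\alpha)$ and keep wealth positive. The following assumption holds throughout.

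\begin{assumption}\label{ass:main}\leavevmode
\begin{itemize}
\item[(i)] The functions $r,\sigma,\theta$ are continuous in $t$, $\sigma\sigma^\top\ge\delta I_N$ for some $\delta>0$, and $k:=|\theta|^2$ is Lipschitz in $t$.
\item[(ii)] The functions $U_1(t,\cdot)$ and $U_2$ are $C^1$, strictly increasing, and strictly concave on $(0,\infty)$. Their derivatives tend to $\infty$ at $0$ and to $0$ at $\infty$. Both $U_1$ and $U_1'$ are jointly continuous.
\item[(iii)] There are $C,m>0$ and $\beta\in(0,1)$ such that $U_1(t,x)$ and $U_2(x)$ lie between $-C(1+x^{-m})$ and $C(1+x^\beta)$.
\end{itemize}
\end{assumption}

Condition (ii) is that of \cite{HLLZ}, where the coefficients are only bounded and measurable. Condition (iii) covers all logarithmic and power utilities and their positive combinations. By concavity it implies $xU'(x)\le2(U(x)-U(x/2))\le C(x^\beta+x^{-m})$ for $U=U_1(t,\cdot)$ and $U=U_2$.

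\subsection{Exploratory consumption-investment problem}
A policy $\bp(\cdot\mid t,x,i)$ is a probability density on $\mathcal A=(0,\infty)\times\mathbb R^N$ that depends measurably on $(t,x,i)$. Put
\[
\bar c=\langle c,\bp\rangle,\qquad \bar u=\langle u,\bp\rangle,\qquad \varsigma^2=\langle|\sigma^\top u|^2,\bp\rangle,\qquad M=\langle c/x+|u|^2,\bp\rangle .
\]
The exploratory wealth solves
\begin{equation}\label{eq:sde}
dX_s=\big[X_s(r+\bar u_s^\top\sigma\theta)-\bar c_s\big]ds+X_s\varsigma_s\,d\tilde W_s,
\end{equation}
where $\tilde W$ is a scalar Brownian motion independent of $\alpha$, and the subscript $s$ means evaluation at $(s,X_s,\alpha_s)$. The performance functional is $J=J^0+\lambda S$, where
\[
J^0(t,x,i;\bp)=\E\Big[\int_t^T\langle U_1(s,\cdot),\bp_s\rangle\,ds+U_2(X_T)\Big],\qquad S(t,x,i;\bp)=\E\int_t^T\cH(\bp_s)\,ds .
\]
We write $\ell_s=\langle U_1(s,\cdot),\bp_s\rangle+\lambda\cH(\bp_s)$ for the running reward and, for large $n$,
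\[
\tau_n=\inf\{s\ge t:X_s\notin(1/n,n)\}\wedge(T-1/n).
\]
The maximum entropy properties of the exponential and Gaussian laws give
\begin{equation}\label{eq:maxent}
\cH(\bp)\le\ln\bar c+\tfrac N2\ln\langle|u-\bar u|^2,\bp\rangle+C\le\ln x+\tfrac{N+2}2\ln M+C .
\end{equation}

\begin{definition}[Admissible policies]\label{def:adm}
Consider the Lipschitz condition
\begin{equation}\label{eq:lip}
\int_{\mathcal A}(1+c+|u|^2)\,\big|\bp(c,u\mid t,x,i)-\bp(c,u\mid t,y,i)\big|\,dc\,du\le C|x-y| .
\end{equation}
\begin{itemize}
\item[(i)] The class $\bP$ of \cite{HLLZ} consists of the policies that satisfy \eqref{eq:lip} on compact subsets of $[0,T]\times(0,\infty)$ and, for some $C>0$ and $m'\ge2$,
\[
M\le C,\qquad\langle|u|^2,\bp\rangle\ge1/C,\qquad\langle|\ln\bp|,\bp\rangle\le C(1+|\ln x|+x^{m'}).
\]
\item[(ii)] A policy is \emph{locally regular} if, on each compact subset of $[0,T)\times(0,\infty)$, it satisfies \eqref{eq:lip} and $M$ and $\langle|\ln\bp|,\bp\rangle$ are bounded. The class $\oP$ consists of the locally regular policies for which, from every initial state, $X$ stays in $(0,\infty)$ on $[t,T)$ and
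\begin{equation}\label{eq:int}
\E\int_t^T(T-s)M_s\,ds<\infty .
\end{equation}
\end{itemize}
\end{definition}

For a locally regular policy, \eqref{eq:maxent} bounds $\langle|u-\bar u|^2,\bp\rangle$ locally away from zero. Thus \eqref{eq:sde} has locally Lipschitz coefficients and a unique strong solution up to $\lim_n\tau_n$. For $\bp\in\bP$, the process $\ln X$ has bounded coefficients. Hence $\sup_sX_s^{\pm1}$ has all moments, and $\bP\subset\oP$. Neither class depends on $\lambda$.

We keep the value function of \cite{HLLZ}:
\[
V(t,x,i)=\sup_{\bp\in\bP}J(t,x,i;\bp).
\]

\begin{lemma}[A priori bounds]\label{lem:bounds}\leavevmode
\begin{itemize}
\item[(i)] For $\bp\in\oP$, the limit $X_T=\lim_{s\uparrow T}X_s\in[0,\infty)$ exists and $\E\int_t^T|\ln X_s|\,ds<\infty$. With $U_2(0):=U_2(0+)$, every term in $J$ has an integrable positive part.
\item[(ii)] The function $v=V$ satisfies
\begin{equation}\label{eq:growth}
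-C(1+x^{-m})\le v(t,x,i)\le\lambda(T-t)\ln x+C(1+x^\beta).
\end{equation}
\item[(iii)] The function $V(t,x,i)-\lambda(T-t)\ln x$ is nondecreasing in $x$.
\item[(iv)] As $t\uparrow T$, $V(t,x,i)\to U_2(x)$ locally uniformly in $x$.
\end{itemize}
The constant in (ii) and the rate in (iv) depend only on $T$, $N$, $\delta$, bounds for $r,\sigma,\theta,\lambda$, and the constants in Assumption~\ref{ass:main}(iii).
\end{lemma}
See Appendix~\ref{app:bounds} for the proof. The next result, proved in Appendix~\ref{app:gap}, shows that $\oP$ and $\bP$ have the same value wherever $V$ is continuous in $x$.

\begin{proposition}[Approximation by admissible policies]\label{prop:gap}
If $\bp\in\oP$, $t<T$, and $0<x<x'$, then $J(t,x,i;\bp)\le V(t,x',i)$.
\end{proposition}

\subsection{Optimal exploratory policy}
We first establish interior estimates for the HJB system (Lemma~\ref{lem:int}) and its solvability (Proposition~\ref{prop:exist}). We then state the main result (Theorem~\ref{thm:main}). The verification theorem (Theorem~\ref{thm:ver}) comes last; its proof does not use the existence result.

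For a function $v$ write $p=v_x$ and $w=-v_{xx}$. Set $\mu=\lambda N/2$ and
\[
\Phi(t,y)=\lambda\ln\int_0^\infty e^{(U_1(t,c)-cy)/\lambda}\,dc\quad(y>0),\qquad \Psi=\frac{kp^2}{2w}-\mu\ln(x^2w).
\]
The HJB system derived in \cite{HLLZ} is
\begin{equation}\label{eq:hjb}
\begin{gathered}
v_t+F(t,x,i,p,w)+Qv=0,\qquad v(T,x,i)=U_2(x),\\
F=rxp+\Psi+\Phi(t,p)+\mu\ln(2\pi\lambda)-\tfrac\lambda2\ln\det(\sigma\sigma^\top).
\end{gathered}
\end{equation}
A \emph{classical solution} is continuous on $[0,T]\times(0,\infty)$ and, for $t<T$, is $C^{1,2}$ with $p,w>0$. It defines the policy
\begin{equation}\label{eq:policy}
\bp^v(c,u\mid t,x,i)=e^{(U_1(t,c)-cp-\Phi(t,p))/\lambda}\;\mathcal N\Big(u\,\Big|\,\frac{p\,\sigma^{-\top}\theta}{xw},\,\frac{\lambda(\sigma\sigma^\top)^{-1}}{x^2w}\Big).
\end{equation}
Its consumption marginal has mean $-\Phi_y(t,p)$ and variance $\lambda\Phi_{yy}(t,p)>0$. Let
\[
H=U_1(t,c)+[x(r+u^\top\sigma\theta)-c]p-\tfrac12x^2|\sigma^\top u|^2w .
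\]
Then $\bp^v=e^{(H-F)/\lambda}$. Hence every density with finite $M$ and finite entropy satisfies
\begin{equation}\label{eq:gibbs}
\langle H,\bp\rangle+\lambda\cH(\bp)=F-\lambda\KL(\bp\|\bp^v).
\end{equation}

\begin{lemma}[Interior estimates]\label{lem:int}
Let $v\in C^{1,2}$, with $p,w>0$, solve the differential equation in \eqref{eq:hjb} on $\cR=[t_0,t_1]\times[x_1,x_2]$. Let $\Lambda\ge2$ be strictly larger than the Lipschitz constant of $k$ and than the following quantities on $\cR\times\cM$:
\begin{equation}\label{eq:Lam}
x^{\pm1},\quad p^{\pm1},\quad|\Phi_y(t,p)|,\quad\Phi_{yy}(t,p)^{\pm1},\quad(k+\lambda)^{\pm1},\quad|r|,\quad|q_{ii}|,\quad(t_1-t_0)^{-1}.
\end{equation}
\begin{itemize}
\item[(i)] Suppose also that $w^{\pm1}\le\Lambda$. On each compact rectangle $\cR'\subset[t_0,t_1)\times(x_1,x_2)$ we have $p\in C^{1,2}$. Moreover, $|p_t|$, $|w_x|$, and a H\"older norm of $w$ are bounded there in terms of $\Lambda,N,\cR,\cR'$.
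\item[(ii)] Suppose that $v$ and the data are smooth. Let $2x_1\le x_0\le x_2/2$ and $y_0=p(t_0,x_0,i)$, and assume that
\begin{equation}\label{eq:sep}
p(t,x_1,i)>2y_0,\qquad p(t,x_2,i)<y_0/2,\qquad t\in[t_0,t_1].
\end{equation}
Then $w\le\Lambda^{n_0}$ and $\Psi\le\Lambda^{n_0}$ at $(t_0,x_0,i)$, where $n_0$ depends only on $N$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:int}. An upper bound on $\Psi$ is a positive lower bound on $w$, so part (ii) makes \eqref{eq:hjb} locally uniformly parabolic. In Appendix~\ref{app:exist} this leads to the following result.

\begin{proposition}[Solvability]\label{prop:exist}
For every $\lambda>0$, the system \eqref{eq:hjb} has a classical solution satisfying \eqref{eq:growth}. For this solution, Lemma~\ref{lem:int}(ii) holds when $t_1<T$ without the smoothness hypothesis.
\end{proposition}

\begin{theorem}[Optimal exploratory policy]\label{thm:main}
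Let Assumption~\ref{ass:main} hold and let $\lambda>0$.
\begin{itemize}
\item[(i)] The value function $V$ is a classical solution of \eqref{eq:hjb}, and $V_x\in C^{1,2}([0,T)\times(0,\infty))$. It is the only classical solution that satisfies \eqref{eq:growth} for some $C,m>0$ and $\beta\in(0,1)$.
\item[(ii)] The Gaussian--Gibbs policy $\bp^*=\bp^V$ belongs to $\oP$, and for every initial state
\[
J(t,x,i;\bp^*)=\max_{\bp\in\oP}J(t,x,i;\bp)=V(t,x,i).
\]
\item[(iii)] Every $\bp\in\oP$ satisfies
\begin{equation}\label{eq:kl}
V(t,x,i)-J(t,x,i;\bp)\ge\lambda\,\E\int_t^T\KL(\bp_s\|\bp^*_s)\,ds .
\end{equation}
Hence an optimal policy agrees with $\bp^*$, $ds\otimes d\PP$-a.e., along its own wealth process.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:ver} below to the solution given by Proposition~\ref{prop:exist}, and to any other solution satisfying \eqref{eq:growth}. The regularity of $V_x$ follows from Lemma~\ref{lem:int}(i).
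\end{proof}

\begin{remark}
The value is finite even for power utility with risk aversion below one, in contrast with the pure investment problem of \cite{CG}. By \eqref{eq:maxent}, the entropy of consumption acts as an additional logarithmic utility of wealth. This penalizes a large portfolio variance and produces the logarithm in \eqref{eq:growth}.
\end{remark}

\begin{theorem}[Verification theorem]\label{thm:ver}
Let $v$ be a classical solution of \eqref{eq:hjb} satisfying \eqref{eq:growth} for some $C,m>0$ and $\beta\in(0,1)$. Then $v=V$, and Theorem~\ref{thm:main}(ii) and (iii) hold with $\bp^*=\bp^v$. The same is true with $[t_0,T]$ in place of $[0,T]$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:int}(i), $p$ and $w$ are locally Lipschitz in $x$, so $\bp^v$ is locally regular. Let $\bp$ be any locally regular policy whose reward is integrable on $[t,\tau_n]$. It\^o's formula and \eqref{eq:gibbs} give
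\begin{equation}\label{eq:ito}
v(t,x,i)=\E\Big[\int_t^{\tau_n}\big(\ell_s+\lambda\KL(\bp_s\|\bp^v_s)\big)ds+v(\tau_n,X_{\tau_n},\alpha_{\tau_n})\Big].
\end{equation}
If $\bp\in\bP$ and $J>-\infty$, we drop the relative entropy and use dominated convergence. This shows that $V\le v$.

Next take $\bp=\bp^v$. Its running reward is locally bounded by \eqref{eq:gibbs}. We apply the upper bound in \eqref{eq:growth} to \eqref{eq:ito}, and then the estimates \eqref{eq:budget} and \eqref{eq:ent} of Appendix~\ref{app:bounds}. This gives
\[
v(t,x,i)\le C+\lambda\E\Big[\int_t^{\tau_n}\cH(\bp_s)\,ds+(T-\tau_n)\ln X_{\tau_n}\Big]\le C-\lambda\eps_0\,\E\int_t^{\tau_n}(T-s)M_s\,ds,
\]
with $C$ and $\eps_0>0$ independent of $n$. Put $\tau=\lim_n\tau_n$. On $\{\tau<T\}$ we obtain $\int_t^\tau M_s\,ds<\infty$, so $\ln X$ has a finite limit at $\tau$. This contradicts $|\ln X_{\tau_n}|=\ln n$ for large $n$. Hence $\tau=T$ a.s., \eqref{eq:int} holds, and $\bp^v\in\oP$.

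Since $v$ is increasing in $x$ and continuous up to $T$, we have $\limsup_nv(\tau_n,X_{\tau_n},\alpha_{\tau_n})\le U_2(X_T)$, also when $X_T=0$. These variables are bounded above by the integrable variable $C(1+\sup_sX_s^\beta)$. Fatou's lemma in \eqref{eq:ito} and Proposition~\ref{prop:gap} yield
\[
v(t,x,i)\le J(t,x,i;\bp^v)\le V(t,x',i)\le v(t,x',i),\qquad x<x'.
\]
By continuity of $v$, we get $v=V=J(\cdot;\bp^v)$. Proposition~\ref{prop:gap} now gives $J\le V$ on $\oP$.

Finally, let $\bp\in\oP$ with $J>-\infty$. The strong Markov property and $J\le v$ imply
\[
J(t,x,i;\bp)\le\E\Big[\int_t^{\tau_n}\ell_s\,ds+v(\tau_n,X_{\tau_n},\alpha_{\tau_n})\Big].
\]
Subtracting this from \eqref{eq:ito} and letting $n\to\infty$ proves \eqref{eq:kl}.
\end{proof}

\begin{corollary}[Power utility]\label{cor:power}
If some $\bp\in\bP$ is optimal for one initial state with $t<T$, then $U_2-\eps\ln$ is concave for some $\eps>0$. In particular, if $U_2(x)=x^{1-\gamma}/(1-\gamma)$ with $0<\gamma\ne1$, the supremum over $\bP$ is not attained at any initial state with $t<T$.
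\end{corollary}
\begin{proof}
By \eqref{eq:kl}, $\bp_s=\bp_s^*$ a.e. Since $M\le C$, the covariance in \eqref{eq:policy} shows that $x^2w\ge\eps>0$ at $(s,X_s,\alpha_s)$ for a.e.\ $(s,\omega)$. With positive probability the chain does not jump. On that event $\ln X$ is a uniformly nondegenerate diffusion with bounded coefficients, so $X_s$ has full support for $s>t$. By continuity, $V(s,\cdot,i)-\eps\ln$ is concave for $t<s<T$. Let $s\uparrow T$. For power utility, $-x^2U_2''(x)=\gamma x^{1-\gamma}$ has infimum zero.
\end{proof}

\section{Analysis under vanishing temperature}\label{sec:small}
We now write $V^\lambda$ and $\bp^\lambda$ for the value function and the optimal policy. The first result extends the convergence rate of \cite{HLLZ} from logarithmic to general utility.

\begin{proposition}[Convergence of the value function]\label{prop:rate}
Let Assumption~\ref{ass:main} hold. On each compact subset of $[0,T]\times(0,\infty)\times\cM$ there is $C$ such that
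\[
-C\lambda|\ln\lambda|\le V^\lambda-V^{cl}\le C\lambda,\qquad0<\lambda\le1/2 .
\]
\end{proposition}
See Appendix~\ref{app:rate} for the proof. To identify the error we need a nondegeneracy assumption. It puts no further condition on $U_2$.

\begin{assumption}\label{ass:nd}
We have $\theta(t,i)\ne0$ for all $(t,i)$. The derivative $U_1''$ exists and is jointly continuous, and $1/\gamma_0\le-cU_1''(t,c)/U_1'(t,c)\le\gamma_0$ for some $\gamma_0\ge1$.
\end{assumption}

Let $I(t,\cdot)$ be the inverse of $U_1'(t,\cdot)$.

\begin{theorem}[Small-temperature expansion]\label{thm:exp}
Let Assumptions~\ref{ass:main} and~\ref{ass:nd} hold, and let $\lambda\to0^+$.
\begin{itemize}
\item[(i)] On $[0,T)\times(0,\infty)$, the function $V^{cl}$ is $C^{1,2}$ with $V_x^{cl}>0>V_{xx}^{cl}$, and $(V^\lambda_x,V^\lambda_{xx})\to(V^{cl}_x,V^{cl}_{xx})$ locally uniformly. The mean and the mode of $\bp^\lambda$ converge locally uniformly to the classical feedback
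\[
c^{cl}=I(t,V_x^{cl}),\qquad u^{cl}=-\frac{\sigma^{-\top}\theta\,V_x^{cl}}{xV^{cl}_{xx}},
\]
and its covariance is locally $\mathcal O(\lambda)$.
\item[(ii)] Let $X^{cl}$ be the wealth under this feedback, and put
\begin{align*}
f&=-\tfrac N2\ln(-x^2V^{cl}_{xx})-\tfrac12\ln\det(\sigma\sigma^\top)-\tfrac12\ln\big(-U_1''(t,c^{cl})\big),\\
G(t,x,i)&=\E\int_t^Tf(s,X^{cl}_s,\alpha_s)\,ds .
\end{align*}
For each $(t,x,i)$ with $t<T$, $G$ is finite and
\begin{equation}\label{eq:exp}
V^\lambda=V^{cl}+\tfrac{N+1}2(T-t)\,\lambda\ln(2\pi\lambda)+\lambda G+o(\lambda).
\end{equation}
\item[(iii)] The expected utility lost through exploration is
\[
V^{cl}(t,x,i)-J^0(t,x,i;\bp^\lambda)=\tfrac{N+1}2(T-t)\,\lambda+o(\lambda).
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:exp}. By (ii), the order $\lambda|\ln\lambda|$ in Proposition~\ref{prop:rate} is attained. By (iii), each randomized action coordinate costs $\lambda/2$ per unit time to first order, whatever the utilities and the regimes. This is the exploration cost found in linear-quadratic models in \cite{WZZ,WZ}.

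\begin{remark}[Logarithmic and power utility]
Suppose that $U_1(t,\cdot)$ and $U_2$ have the same constant relative risk aversion $\gamma$. By scaling, $X^{cl}$ and $c^{cl}$ are proportional to $x$, and $x^2V^{cl}_{xx}$ is proportional to $x^{1-\gamma}$. Therefore
\[
G(t,x,i)=G(t,1,i)+\frac{1+\gamma-N(1-\gamma)}2\,(T-t)\ln x .
\]
For $\gamma=1$, \eqref{eq:exp} agrees with the computation in \cite[Appendix D]{HLLZ}. The term $\frac{N+1}2\lambda\ln\lambda$ also appears in the homogeneous model of \cite[Remark 4.4]{LYYZ}.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that the exploratory consumption-investment problem with regime switching has a classical value function and a unique optimal policy, for general utilities and at every constant temperature. The policy has the Gaussian--Gibbs form found in \cite{HLLZ}, but its moments need not be bounded. We have also determined the effect of a small temperature on the value, the policy, and the expected utility.

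Several questions remain. Our lower bound on the curvature uses the Lipschitz continuity of $|\theta|^2$, and we do not know whether measurability suffices. Our use of the entropy of consumption means that the pure investment equation of \cite{CG} is not covered. It would also be useful to know whether policy iteration converges to $\bp^*$.

\appendix
\section{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}
We begin with two estimates that hold for any locally regular policy, up to the time $\lim_n\tau_n$.

\medskip\noindent\textbf{Budget estimate.}
Let $\vartheta=\bar u^\top\sigma\theta/\varsigma$, so that $|\vartheta|\le|\theta|$. Define $dL=-L(r\,ds+\vartheta\,d\tilde W)$ with $L_t=1$. Then $LX+\int L\bar c\,ds$ is a nonnegative local martingale. It converges a.s., $\PP(\sup_sL_sX_s\ge a)\le x/a$, and $\E\int L\bar c\,ds\le x$. All moments of $\sup_sL_s^{-1}$ are bounded independently of the policy. H\"older's inequality gives, for each $\beta'\in(0,1)$,
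\begin{equation}\label{eq:budget}
\E\sup_sX_s^{\beta'}\le Cx^{\beta'},\qquad\E\int\bar c_s^{\,\beta'}ds\le Cx^{\beta'}(T-t)^{1-\beta'}.
\end{equation}
Also, $\langle U_1(s,\cdot),\bp_s\rangle\le C(1+\bar c_s^{\,\beta})$ by Jensen's inequality.

\medskip\noindent\textbf{Entropy estimate.}
The drift of $\ln X$ is at most $r+k-\bar c/X-\varsigma^2/4$, hence at most $C-2\eps_0M$ for some $\eps_0>0$. Moreover,
\begin{equation}\label{eq:logM}
\tfrac{N+2}2\ln M\le\eps_0(T-s)M+C(1+|\ln(T-s)|).
\end{equation}
Apply It\^o's formula to $(T-s)\ln X_s$, and use \eqref{eq:maxent} and \eqref{eq:logM}. This gives
\begin{equation}\label{eq:ent}
\begin{aligned}
&\E\Big[\int_t^{\tau_n}\big(\cH(\bp_s)+\eps_0(T-s)M_s\big)ds+(T-\tau_n)\ln X_{\tau_n}\Big]\\
&\qquad\le(T-t)\ln x+C\int_0^{T-t}(1+|\ln s|)\,ds .
\end{aligned}
\end{equation}
For $\bp\in\bP$ we may let $n\to\infty$. Thus the right side of \eqref{eq:ent} bounds $S(t,x,i;\bp)$.

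\medskip\noindent\textbf{Proof of (i).}
The limit $X_T$ exists because $LX$ converges. We have $\E|\ln X_s|\le C+C\,\E\int_t^sM$, which is integrable in $s$ by \eqref{eq:int} and Fubini's theorem. The positive parts are controlled by \eqref{eq:budget}, \eqref{eq:maxent}, and \eqref{eq:logM}.

\medskip\noindent\textbf{Proof of (ii).}
The upper bound follows from \eqref{eq:budget} and the bound on $S$. For the lower bound, let $\nu^\circ$ be the law of an independent pair $(\kappa,u)$, with $\kappa$ uniform on $[1,2]$ and $u$ standard Gaussian. Let $\bp^\circ\in\bP$ be the law of $(x\kappa,u)$. Its entropy is $\ln x$ plus a constant, and $\ln X$ has bounded coefficients. The growth bounds for $U_1$, $U_2$, and $xU_2'$ give
\begin{equation}\label{eq:ref}
J(t,x,i;\bp^\circ)\ge-C(1+x^{-m}),\qquad|J(t,x,i;\bp^\circ)-U_2(x)|\le C\sqrt{T-t}\,(x^\beta+x^{-m}).
\end{equation}

\medskip\noindent\textbf{Proof of (iii).}
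Let $a\ge1$ and $\bp\in\bP$. At wealth $y$, use the law of $(ac,u)$, where $(c,u)\sim\bp(\cdot\mid s,y/a,j)$. This policy is in $\bP$, and from $ax$ it generates the wealth $aX$. The utilities do not decrease, and the entropy increases by $\ln a$.

\medskip\noindent\textbf{Proof of (iv).}
The lower bound follows from \eqref{eq:ref}. For the upper bound let $\bp\in\bP$, and keep $x$ in a compact set. By \eqref{eq:budget} and the bound on $S$, the expected running reward is at most $o(1)$ as $t\uparrow T$, uniformly in $\bp$. For $\eps\in(0,1/2)$, concavity gives
\[
U_2(X_T)-U_2(x)\le U_2'(x)\Big(\frac{L_TX_T}{1-\eps}-x\Big)+C(1+X_T^\beta)\mathbf 1_{\{L_T<1-\eps\}} .
\]
The first term has expectation at most $C\eps$. We have $\PP(L_T<1-\eps)\le C(T-t)/\eps^2$. So the expectation of the second term tends to zero uniformly in $\bp$, by H\"older's inequality and \eqref{eq:budget} with $\beta'>\beta$. All constants have the stated dependence.\qed

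\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}
Assume that $J(t,x,i;\bp)>-\infty$. We first replace $\bp$ by a bounded control that is not of feedback form, and then return to $\bP$. The second step is the Markovian projection of Gy\"ongy \cite{Gy}, combined with a smoothing as in \cite{Fi}.

\medskip\noindent\textbf{A cash reserve.}
Fix $\eps>0$ with $\hat x:=x+\eps<x'$. Put $\varrho=1+\|r\|_\infty$ and $e_s=\eps e^{-\varrho(s-t)}$. Before $\tau_n$, replace an action $(c,u)\sim\bp_s$ by
\[
\hat c=c+(r+\varrho)e_s,\qquad\hat u=\frac{X_s}{X_s+e_s}\,u .
\]
The resulting wealth is $\hat X=X+e$, and the entropy decreases by $N\ln(1+e_s/X_s)$. After $\tau_n$, use $\bp^\circ$. The payoff $\hat J_{n,\eps}$ of this control satisfies
\[
\hat J_{n,\eps}\ge\E\Big[\int_t^{\tau_n}\big(\ell_s-\lambda N\ln(1+\eps/X_s)\big)ds+J(\tau_n,X_{\tau_n}+e_{\tau_n},\alpha_{\tau_n};\bp^\circ)\Big].
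\]
By \eqref{eq:ref}, the last term is bounded below and tends to $U_2(X_T+e_T)\ge U_2(X_T)$. Fatou's lemma, Lemma~\ref{lem:bounds}(i), and dominated convergence give
\[
\liminf_{\eps\to0}\,\liminf_{n\to\infty}\hat J_{n,\eps}\ge J(t,x,i;\bp).
\]
It remains to prove that $\hat J_{n,\eps}\le V(t,x',i)$ for fixed $n$ and $\eps$.

Let $Z=\ln\hat X$, and let $\nu_s$ be the random density of $(\kappa,u)=(\hat c/\hat X_s,\hat u)$. For a deterministic constant $C$,
\begin{equation}\label{eq:nu}
\langle\kappa+|u|^2,\nu_s\rangle\le C,\qquad\cH(\nu_s)\ge-C,\qquad\kappa\ge1/C\quad\nu_s\text{-a.e.}
\end{equation}
Given $(s,\alpha_s)$, the drift and the variance rate of $Z$ are linear in $\nu_s$.

\medskip\noindent\textbf{Return to feedback form.}
Let $\xi$ be independent of everything else, with density $\varphi$ proportional to $1/\cosh z$. Every derivative of $\varphi$ is bounded by a multiple of $\varphi$. For small $h>0$, set
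\[
\nu^h(\cdot\mid s,z,j)=\E[\nu_s\mid Z_s+h\xi=z,\ \alpha_s=j]=\frac{\E[\varphi((z-Z_s)/h)\mathbf 1_{\{\alpha_s=j\}}\nu_s]}{\E[\varphi((z-Z_s)/h)\mathbf 1_{\{\alpha_s=j\}}]} .
\]
Use $\nu^\circ$ instead if $s<t$ or the denominator vanishes. By concavity of entropy, $\nu^h$ satisfies \eqref{eq:nu}. By \eqref{eq:maxent}, $\langle|u|^2,\nu^h\rangle\ge1/C$. Also $|\partial_z^l\nu^h|\le C_{l,h}\nu^h$ for every $l$. So the log-wealth equation under $\nu^h$ is nondegenerate, and its coefficients are bounded together with all their $z$-derivatives. Let $Z^h$ be its solution with initial value $\ln\hat x+h\xi$.

We claim that $(Z^h_{s_1},\alpha_{s_1})$ and $(Z_{s_1}+h\xi,\alpha_{s_1})$ have the same law for each $s_1\in[t,T]$. Take a smooth compactly supported $g$. Let $\psi(s,z,j)$ be the expectation of $g(Z^h_{s_1},\alpha_{s_1})$ when the process starts from $(z,j)$ at time $s$. Differentiating the flow shows that $\psi$ has bounded $z$-derivatives of all orders, and it satisfies the backward Kolmogorov equation in time-integrated form. By the definition of $\nu^h$, the drift of $\psi(s,Z_s+h\xi,\alpha_s)$ has conditional expectation zero given $(Z_s+h\xi,\alpha_s)$. Hence $\E g(Z_{s_1}+h\xi,\alpha_{s_1})=\E\psi(t,\ln\hat x+h\xi,i)$, which proves the claim.

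Let $\eta$ be an independent variable, uniform on $[1-h,1+h]$. Define $\bp^h(\cdot\mid s,y,j)$ as the law of $(y\eta\kappa,u)$, where $(\kappa,u)\sim\nu^h(\cdot\mid s,\ln y,j)$. Since $\E\eta=1$, its log-wealth is $Z^h$. By concavity of entropy,
\[
\cH(\bp^h)\ge\ln y+\ln(1-h)+\cH(\nu^h).
\]
The law of $y\eta$ is locally Lipschitz in $y$ in total variation. Together with the bound on $\partial_z\nu^h$, this gives \eqref{eq:lip}. Next, $a\ln^-a\le ag+e^{-g}$ for all $a,g\ge0$. Taking $g=c/y+|u|^2+\ln^+y$ gives
\[
\langle|\ln\bp^h|,\bp^h\rangle\le-\cH(\bp^h)+C(1+M+|\ln y|)\le C(1+|\ln y|).
\]
Thus $\bp^h\in\bP$.

The equality of laws and the concavity of entropy now show that
\begin{align*}
\E V(t,\hat xe^{h\xi},i)\ge{}&\E\int_t^T\Big(\big\langle U_1(s,\eta e^{h\xi}\hat X_s\kappa),\nu_s\big\rangle+\lambda\big(Z_s+\cH(\nu_s)\big)\Big)ds\\
&+\E U_2(e^{h\xi}\hat X_T)+\lambda T\ln(1-h).
\end{align*}
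As $h\to0$, the right side tends to $\hat J_{n,\eps}$ by dominated convergence. The domination comes from \eqref{eq:nu}, the moments of $\hat X^{\pm1}$, and $\E e^{|\xi|/2}<\infty$. By Lemma~\ref{lem:bounds}(ii) and (iii), the upper limit of the left side is at most $V(t,x',i)$.\qed

\section{Proof of Lemma \ref{lem:int}}\label{app:int}
\noindent\textbf{Proof of (i).}
We use two interior estimates for linear equations with $a>0$ and with $a^{\pm1}$ and $g$ bounded. In both, the constants depend only on the stated bounds, the supremum of $|\phi|$, and the rectangles.
\begin{itemize}
\item[(a)] A bounded weak solution of $\phi_t+(a\phi_x-g)_x=0$ has a bounded H\"older norm on smaller rectangles \cite[Chapter III, \S10]{LSU}.
\item[(b)] Suppose that $a$ and $g$ are H\"older continuous in $x$, uniformly in $t$. For a classical solution of $\phi_t+a\phi_{xx}=g$, the derivative $\phi_{xx}$ is bounded and H\"older continuous in $x$ on smaller rectangles, uniformly in $t$ \cite{Br}.
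\end{itemize}
The difference quotient $\phi=(v(t,x+h,i)-v(t,x,i))/h$ solves $\phi_t+a_h\phi_{xx}=g_h$, where
\[
a_h=-\int_0^1F_w,\qquad g_h=-\int_0^1(F_x+F_p\phi_x)-Q\phi .
\]
The integrals are taken along the segment joining the two values of $(x,p,w)$. The functions $\phi$, $\phi_x$, $a_h^{\pm1}$, and $g_h$ are bounded in terms of $\Lambda$ and $N$. Applying (a) to $\phi_x$ and letting $h\to0$ bounds a H\"older norm of $w$.

It follows that $a_h$ and $g_h$ are H\"older continuous in $x$, uniformly in $t$ and $h$. By (b), $w_x$ exists, is bounded, and is H\"older continuous in $x$, uniformly in $t$. So $\phi_{xx}$ converges locally uniformly as $h\to0$, and by the equation so does $\phi_t$. Hence $p\in C^{1,2}$, with the stated bounds.

\medskip\noindent\textbf{Three identities.}
The linearization of \eqref{eq:hjb} is $\cL+Q$, where
\[
\cL=\partial_t+a\,\partial_{xx}+b\,\partial_x,\qquad a=\frac{kp^2}{2w^2}+\frac\mu w,\qquad b=rx+\frac{kp}w+\Phi_y(t,p).
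\]
This is also the space-time generator of $(X,\alpha)$ under $\bp^v$. Differentiating \eqref{eq:hjb} in $x$ gives
\begin{equation}\label{eq:Lp}
(\cL+Q)p=-rp+2\mu/x .
\end{equation}
For smooth $v$, a second differentiation gives
\begin{equation}\label{eq:Lw}
(\cL+Q)w=-2rw+\Phi_{yy}w^2+\frac{2\mu}{x^2}+\Xi,\qquad\Xi=\frac kw\Big(w+\frac{pw_x}w\Big)^2+\mu\frac{w_x^2}{w^2}\ge0 .
\end{equation}
Here $\Xi$ is the Hessian of $\Psi$ in $(p,w)$, evaluated on $(p_x,w_x)$. Since $\Psi_p=kp/w$ and $\Psi_w=-a$, the chain rule gives
\[
\cL\Psi=\frac{k_tp^2}{2w}+\frac{kp}w\cL p-a\cL w+a\Xi+\frac{2\mu a}{x^2}-\frac{2\mu b}x .
\]
Substituting \eqref{eq:Lp} and \eqref{eq:Lw} cancels all the terms containing $w_x$:
\begin{equation}\label{eq:LPsi}
\cL\Psi=\frac{k_tp^2}{2w}-\frac{kp}w(rp+Qp)+2raw+aQw-aw^2\Phi_{yy}-\frac{2\mu}x(rx+\Phi_y).
\end{equation}

We prove (ii) by maximum principle arguments of Bernstein--Pogorelov type; see \cite[Chapter 17]{GT} for the method. In the rest of this appendix, every constant is at most a power of $\Lambda$ whose exponent depends only on $N$.

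\medskip\noindent\textbf{Upper bound for $w$.}
Choose a smooth $\chi(t,x)\in[0,1]$ with $\chi(t_0,x_0)=1$ that vanishes when $t=t_1$ or $x\notin(x_0/2,2x_0)$. We can arrange that $|\chi_t|,|\chi_x|,|\chi_{xx}|\le C$. Put $\zeta=\chi^2$, and consider a maximum point of $\zeta w$ on $\cR\times\cM$.

If $w\le1$ there, we are done. Otherwise $a+|b|\le C$ and $\zeta w_x=-\zeta_xw$ at that point. By \eqref{eq:Lw},
\[
0\ge(\cL+Q)(\zeta w)\ge\zeta(\Phi_{yy}w^2-2rw)+w\cL\zeta-8aw\chi_x^2\ge\zeta w^2/C-Cw .
\]
Hence $\zeta w\le C$, and so $w(t_0,x_0,i)\le C$.

\medskip\noindent\textbf{Upper bound for $\Psi$.}
We now fix the regime $i$ and localize in $p$ instead of $x$. Choose $\chi(t,y)$ as above, with $y_0$ in place of $x_0$. Set
\[
\zeta=\chi(t,p(t,x,i))^2,\qquad\Theta=\zeta\Psi+Ax^2,
\]
where $A>0$ will be chosen below. Consider a maximum point of $\Theta$ on $\cR$. We claim that $\zeta\Psi\le C$ there. This is clear if $\zeta=0$, $\Psi\le0$, or $w\ge1$.

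In the remaining case, \eqref{eq:sep} shows that the point has $x_1<x<x_2$ and $t<t_1$. Therefore $\Theta_x=0$ and $\cL\Theta\le0$. Since $w<1$, we have $1/C\le aw\le C/w$. It follows that
\[
aw^2\le C,\qquad\Psi\le C/w\le Ca,\qquad|b|\le Caw .
\]
Concavity in the other regimes gives $Qw\ge q_{ii}w$. So \eqref{eq:LPsi} implies $\cL\Psi\ge-C/w\ge-Ca$. By \eqref{eq:Lp},
\[
|\cL\zeta|=\big|(\chi^2)_t+(\chi^2)_y\,\cL p+aw^2(\chi^2)_{yy}\big|\le C .
\]
Finally, $\partial_x\zeta=-2\chi\chi_yw$, and $\Theta_x=0$ gives
\[
2a\,\partial_x\zeta\,\partial_x\Psi=-8aw^2\chi_y^2\,\Psi+8Axaw\,\chi_y/\chi .
\]
Adding these estimates, we obtain
\[
0\ge\cL\Theta=\zeta\cL\Psi+\Psi\cL\zeta+2a\,\partial_x\zeta\,\partial_x\Psi+2Aa+2Abx\ge a\Big(2A-C_1-C_1A\frac w\chi\Big),
\]
where $C_1$ does not depend on $A$. Take $A=C_1$. Then $w\ge\chi/C_1$, and so $\zeta\Psi\le C\chi^2/w\le C$. This proves the claim. Hence $\Psi(t_0,x_0,i)\le\max_{\cR}\Theta\le C+Ax_2^2$.\qed

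\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}
We approximate the utilities so that \eqref{eq:hjb} becomes a system on a circle, where no boundary conditions are needed.

\medskip\noindent\textbf{Approximation of the data.}
Extend the data constantly in time outside $[0,T]$. Mollify $r$, $\sigma$, and $k$, and take $\theta^n=(\sqrt{k^n},0,\dots,0)^\top$. The Lipschitz constant of $k$ does not increase, and \eqref{eq:hjb} depends on $\theta^n$ only through $k^n$.

Let $U$ be $U_1$ or $U_2$. Let $g_n$ be the mollification of $U'(t,x\vee n^{-1})\mathbf 1_{\{x\le n\}}$ in $(t,\ln x)$ at scale $1/n$. It is nonnegative, nonincreasing in $x$, constant in $x$ near zero, and zero for $x\ge3n$. Also $xg_n\le C(x^\beta+x^{-m})$, and $g_n\to U'$ locally uniformly. Let $U^n(t,1)$ be a mollification of $U(t,1)$, and define
\[
(U^n)'(t,x)=\frac1{nx}+\sum_{j\in\mathbb Z}K^jg_n(t,K^jx).
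\]
The constant $K>9n^2$ is the same for both utilities.

The sum $\sum_{j\ne0}K^jx\,g_n(t,K^jx)$ is at most $6n\|g_n\|_\infty$ for all $x$. For $K^{-1/2}\le x\le K^{1/2}$ it is at most $2K^{-1/2}\|g_n\|_\infty$. We can therefore choose $K=K_n$ so large that this sum is at most $(x^\beta+x^{-m})/n$ everywhere. Then $U^n$ is smooth, $(U^n)''<0$, and $U^n\to U$ locally uniformly. For large $n$, the new data satisfy Assumption~\ref{ass:main} with constants independent of $n$. By dominated convergence, $\Phi^n,\Phi^n_y,\Phi^n_{yy}$ converge locally uniformly to $\Phi,\Phi_y,\Phi_{yy}$.

\medskip\noindent\textbf{Reduction to a circle.}
Since $K(U^n)'(t,Kx)=(U^n)'(t,x)$, there are $d_1(t),d_2>0$ with
\[
U_1^n(t,Kc)=U_1^n(t,c)+d_1(t),\qquad U_2^n(Kx)=U_2^n(x)+d_2 .
\]
Consequently $\Phi^n(t,y/K)=\Phi^n(t,y)+d_1(t)+\lambda\ln K$. Put
\[
\Gamma(t)=\lambda(T-t)+\frac1{\ln K}\Big(d_2+\int_t^Td_1(s)\,ds\Big),\qquad v^n(t,e^z,i)=\Gamma(t)z+\phi(t,z,i).
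\]
Then $xp=\Gamma+\phi_z$ and $x^2w=\Gamma+\phi_z-\phi_{zz}$. In the system for $\phi$, the variable $z$ appears explicitly only in
\[
\Gamma'(t)z+\Phi^n\big(t,(\Gamma+\phi_z)e^{-z}\big).
\]
This expression has period $\ln K$ in $z$, and so does the terminal value of $\phi$.

We thus have a smooth system on a circle, coupled only through the term $Q\phi$. It is strictly parabolic on the open set $\{xp>0,\ x^2w>0\}$, which contains the terminal data. Such a system has a unique smooth solution for a short time. By the Schauder estimates, the solution continues as long as $\phi$ is bounded, $(xp,x^2w)$ stays in a compact subset of that open set, and $\phi_{zz}$ is bounded in a H\"older norm; see \cite[Chapter 8]{Lu}.

\medskip\noindent\textbf{Continuation and passage to the limit.}
Suppose that the smooth solution exists on $(t_*,T]$. Since $\Gamma(t)\ge\lambda(T-t)$, it satisfies a bound of the form \eqref{eq:growth} on each $[t_0,T]$ with $t_0>t_*$. By Theorem~\ref{thm:ver}, $v^n$ is the value function for the approximate data. Lemma~\ref{lem:bounds} therefore applies to $v^n$, with constants independent of $n$ and $t_*$. Together with concavity, it gives
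\begin{equation}\label{eq:p}
\frac{\lambda(T-t)}x\le p\le C(x^{\beta-1}+x^{-m-1}).
\end{equation}

Let $(t_0,x_0)$ range over a compact subset of $[0,T)\times(0,\infty)$, with $t_0>t_*$, and take $t_1=(t_0+T)/2$. By \eqref{eq:p}, we can choose $x_1$, $x_2$, and $\Lambda$ satisfying \eqref{eq:Lam} and \eqref{eq:sep}, independently of $t_*$ and of large $n$. Lemma~\ref{lem:int}(ii) then bounds $w^{\pm1}$ locally. Lemma~\ref{lem:int}(i) bounds $p_t$ and a H\"older norm of $w$. Applied over one period, these estimates show that $v^n$ continues to all of $[0,T]$.

By the Arzel\`a--Ascoli theorem, a subsequence of $(v^n,v^n_x,v^n_{xx})$ converges locally uniformly on $[0,T)\times(0,\infty)$. By the equation, so does $v_t^n$. The limit $v$ solves the differential equation in \eqref{eq:hjb}, with $p,w>0$. The uniform versions of Lemma~\ref{lem:bounds}(ii) and (iv) give \eqref{eq:growth} and continuity up to the terminal value $U_2$. The bounds \eqref{eq:p} also hold for $v$.

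Finally, the inequalities in \eqref{eq:Lam} and \eqref{eq:sep} are strict. If they hold for $v$, then they hold for $v^n$ with $n$ large in the subsequence. So the conclusion of Lemma~\ref{lem:int}(ii) passes to $v$.\qed

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}
Let $B$ be a scalar Brownian motion independent of $(W,\alpha)$.

\medskip\noindent\textbf{Upper bound.}
Let $\bp\in\bP$. Its wealth has the same law if the martingale term in \eqref{eq:sde} is replaced by
\[
X\bar u^\top\sigma\,dW+X\big(\varsigma^2-|\sigma^\top\bar u|^2\big)^{1/2}dB .
\]
Take conditional expectations with respect to the filtration of $(W,\alpha)$. The projection of $X$ is a positive classical wealth process. Its risky holdings and consumption are the projections of $X\bar u$ and $\bar c$. Jensen's inequality gives $J^0(t,x,i;\bp)\le V^{cl}(t,x,i)$. By \eqref{eq:ent},
\[
V^\lambda\le V^{cl}+\lambda\big((T-t)\ln x+C\big).
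\]

\medskip\noindent\textbf{Lower bound.}
Let $\eps=\lambda x/2$. Take a classical strategy $(u,c)$ with initial wealth $x-\eps$, wealth process $X$, and finite payoff $J^{cl}$. Define a second account by
\[
dR=R\big[(r-\tfrac32)\,ds+(\operatorname{tr}\sigma\sigma^\top)^{1/2}dB\big],\qquad R_t=\eps,
\]
and put $\hat X=X+R$. Let $\bp_s$ be the law of
\[
\Big(c_s+R_s\kappa,\ \frac{X_su_s+R_s\xi}{\hat X_s}\Big),\qquad(\kappa,\xi)\sim\nu^\circ .
\]
The drift and the quadratic variation of $\hat X$ are those of \eqref{eq:sde} under $\bp_s$. Since $\cH(\nu^\circ)\ge0$, the running reward is at least
\[
\underline\ell_s=U_1(s,c_s)+\lambda\big((N+1)\ln R_s-N\ln\hat X_s\big).
\]
By \eqref{eq:gibbs}, $V^\lambda(s,\hat X_s,\alpha_s)+\int_t^s\underline\ell$ is a local supermartingale on $[t,T)$.

The budget estimate \eqref{eq:budget} also holds for classical strategies, with $\theta^\top dW$ in place of $\vartheta\,d\tilde W$. Hence $\E\ln^+\hat X_s\le C$, and $\underline\ell$ is integrable. Moreover, $V^\lambda(s,\hat X_s,\alpha_s)\ge-C(1+\sup_sR_s^{-m})$. Fatou's lemma gives
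\[
V^\lambda(t,x,i)\ge J^{cl}+\lambda(T-t)\big((N+1)\ln\eps-C\big).
\]
Take the supremum over $(u,c)$. The function $V^{cl}$ is concave in $x$, because wealth is linear in holdings and consumption. It is locally bounded uniformly in $t$, by \eqref{eq:budget} and by the strategy $u=0$, $c=X$. Thus $V^{cl}(t,x-\eps,i)\ge V^{cl}(t,x,i)-C\lambda$, and the result follows.\qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}
Throughout, $0<\lambda\le1/2$, and constants do not depend on $\lambda$. We write $p=V_x^\lambda$, $w=-V^\lambda_{xx}$, and $X^\lambda$ for the optimal wealth.

\medskip\noindent\textbf{Laplace's method for consumption.}
Let $c$ have the Gibbs density $\bp_c\propto e^{(U_1(t,c)-cy)/\lambda}$. Its mode is $I=I(t,y)$, and Assumption~\ref{ass:nd} gives $|\ln I|\le C(1+|\ln y|)$. Write $c=I(1+\sqrt\lambda\,\xi)$. Then $\xi$ has density $e^{-\psi}/\mathcal Z$ on $(-\lambda^{-1/2},\infty)$, where
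\[
\psi(0)=\psi'(0)=0,\qquad\psi''(\xi)=-I^2U_1''(t,c)>0 .
\]
For $|\xi|\le1/2$ we have $yI/C\le\psi''\le CyI$. By convexity, $\psi\ge C^{-1}yI\min(\xi^2,|\xi|)$ everywhere. So $\mathcal Z^{\pm1}$ and $\E\xi^2$ are bounded by a fixed power of $2+y+1/y$. In addition,
\[
\ln\mathcal Z\le\ln\mathcal Z+\E\psi(\xi)=\cH(\xi)\le\tfrac12\ln(2\pi e\operatorname{Var}\xi).
\]
Since $\bp_c$ is increasing on $(0,I)$, its mean satisfies $-\Phi_y\ge I/2$. Using also $\Phi_{yy}=I^2\operatorname{Var}\xi$, we get
\begin{equation}\label{eq:lap}
|\ln(-\Phi_y)|+|\ln\Phi_{yy}|+\big|\cH(\bp_c)-\tfrac12\ln\lambda\big|\le C(1+|\ln y|).
\end{equation}
As $\lambda\to0$, $\psi(\xi)\to-\frac12I^2U_1''(t,I)\xi^2$. Dominated convergence gives, locally uniformly in $(t,y)$,
\begin{equation}\label{eq:laplim}
\Phi\to U_1(t,I)-yI,\qquad-\Phi_y\to I,\qquad\cH(\bp_c)-\tfrac12\ln(2\pi e\lambda)\to-\tfrac12\ln\big(-U_1''(t,I)\big).
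\end{equation}

\medskip\noindent\textbf{A uniform lower bound for the marginal value.}
The upper bound in \eqref{eq:p} is uniform in $\lambda$, but the lower bound is not. Together with \eqref{eq:Lp}, however, the lower bound gives
\[
(\cL+Q)p\le\Big(\|r\|_\infty+\frac N{T-t}\Big)p .
\]
Put $Y_s=p(s,X^\lambda_s,\alpha_s)$. Then $e^{-\|r\|_\infty s}(T-s)^NY_s$ is a positive supermartingale on $[t,T)$.

Let $y=p(t,x,i)$. For $s\le(t+T)/2$, Markov's inequality gives $\PP(Y_s\le C_0y)\ge1/2$ with a fixed constant $C_0$. On this event $\bar c_s\ge\frac12I(s,C_0y)$. The second estimate in \eqref{eq:budget} now shows that $\min_sI(s,C_0y)\le Cx/(T-t)$. By Assumption~\ref{ass:nd},
\begin{equation}\label{eq:plow}
p(t,x,i)\ge\frac1C\min\Big\{\Big(\frac{T-t}x\Big)^{\gamma_0},\Big(\frac{T-t}x\Big)^{1/\gamma_0}\Big\}.
\end{equation}

\medskip\noindent\textbf{Uniform curvature bounds and proof of (i).}
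Fix $(t_0,x_0)$ with $t_0<T$. Set $\Lambda_0=2+x_0+1/x_0+1/(T-t_0)$ and $t_1=(t_0+T)/2$. By \eqref{eq:plow} and the upper bound in \eqref{eq:p}, condition \eqref{eq:sep} holds with $x_2=1/x_1=\Lambda_0^{n_1}$ for a fixed large $n_1$. By \eqref{eq:lap} and $\min k>0$, we can then take $\Lambda=\Lambda_0^{n_2}$ in \eqref{eq:Lam}, for a fixed $n_2$.

Proposition~\ref{prop:exist} bounds $w$ and $\Psi$ at $(t_0,x_0)$ from above by a fixed power of $\Lambda_0$. The same then holds for $kp^2/(2w)=\Psi+\mu\ln(x^2w)$. Therefore
\begin{equation}\label{eq:logw}
|\ln p|+|\ln w|\le C\big(1+|\ln x|+|\ln(T-t)|\big).
\end{equation}
By Lemma~\ref{lem:int}(i), $p$ and $w$ are locally equicontinuous and locally Lipschitz in $x$, uniformly in $\lambda$. Proposition~\ref{prop:rate} identifies their limits as $V_x^{cl}>0$ and $-V_{xx}^{cl}>0$. By \eqref{eq:hjb} and \eqref{eq:laplim}, $V_t^\lambda$ also converges locally uniformly. The assertions about $\bp^\lambda$ follow from \eqref{eq:policy}, \eqref{eq:lap}, and \eqref{eq:laplim}. This proves (i).

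\medskip\noindent\textbf{The entropy of the optimal policy.}
Put $f^\lambda=\cH(\bp^\lambda)-\frac{N+1}2\ln(2\pi e\lambda)$. By \eqref{eq:policy},
\[
f^\lambda=-\tfrac N2\ln(x^2w)-\tfrac12\ln\det(\sigma\sigma^\top)+\cH(\bp_c)-\tfrac12\ln(2\pi e\lambda),
\]
where $\bp_c$ is taken at $y=p$. Thus $f^\lambda\to f$ locally uniformly. By \eqref{eq:lap} and \eqref{eq:logw},
\[
|f^\lambda|\le C(1+|\ln x|+|\ln(T-t)|).
\]

Fix the initial state. By \eqref{eq:plow}, $\ln^-X_s^\lambda\le C(1+|\ln(T-s)|+\ln^+Y_s)$. The supermartingale inequality gives $\PP(\sup_s(T-s)^NY_s\ge R)\le C/R$ for all $R>0$. Combining these with \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:ui}
\sup_\lambda\,\E\Big[\sup_{t\le s<T}\frac{|\ln X^\lambda_s|^2}{(1+|\ln(T-s)|)^2}\Big]<\infty .
\end{equation}
The coefficients $b$ and $\sqrt{2a}$ of $X^\lambda$ are locally Lipschitz in $x$, uniformly in $\lambda$. They converge locally uniformly to the drift and the scalar volatility of $X^{cl}$. We may realize $X^{cl}$ with the same $(\tilde W,\alpha)$. Gronwall's inequality then gives convergence in probability up to the exit from any compact subset of $[0,T)\times(0,\infty)$. By \eqref{eq:ui}, $X^{cl}$ stays in $(0,\infty)$ on $[t,T)$, and $X_s^\lambda\to X_s^{cl}$ in probability for each $s<T$.

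The estimate \eqref{eq:ui} also bounds $f^\lambda(s,X^\lambda_s,\alpha_s)$ in $L^2(ds\otimes d\PP)$. Hence $G$ is finite and
\begin{equation}\label{eq:S}
S^\lambda:=S(t,x,i;\bp^\lambda)=\tfrac{N+1}2(T-t)\ln(2\pi e\lambda)+G(t,x,i)+o(1).
\end{equation}

\medskip\noindent\textbf{Proof of (ii) and (iii).}
The class $\oP$ does not depend on the temperature. So Theorem~\ref{thm:main}(ii) gives, for every $\lambda'>0$,
\[
V^{\lambda'}\ge J^0(\cdot;\bp^\lambda)+\lambda'S^\lambda=V^\lambda+(\lambda'-\lambda)S^\lambda .
\]
Thus $\lambda\mapsto V^\lambda(t,x,i)$ is convex, and $S^\lambda$ is a subgradient. By Proposition~\ref{prop:rate},
\[
V^\lambda-V^{cl}=\int_0^\lambda S^l\,dl .
\]
Since $\int_0^\lambda\ln(2\pi el)\,dl=\lambda\ln(2\pi\lambda)$, integrating \eqref{eq:S} proves \eqref{eq:exp}. Finally, $V^{cl}-J^0(\cdot;\bp^\lambda)=V^{cl}-V^\lambda+\lambda S^\lambda$, and (iii) follows from \eqref{eq:exp} and \eqref{eq:S}.\qed

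\end{document}
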